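# Greedy Is the Most Inconsistent: The Exact Limit on the Diversity of Ranked Sparse Explanations under Feature Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature dropout has been proposed as a way to make neural additive models (NAMs) reveal the competing explanations that a dataset supports. We determine exactly how diverse these explanations can be when an explainer fixes a ranking of models with at most $k$ features and returns the first model whose features survive. This covers best-subset and forward selection, with arbitrary data, losses and architectures. For every exchangeable dropout scheme, we prove that the distribution of the returned model majorizes that of $k$-step forward selection, whose sorted probabilities do not depend on the data. This gives sharp bounds on entropy, on disagreement between runs, and on the number of explanations found in $N$ runs. The main step is a new extremal theorem for set systems. For $k\le r\le d$, every such ranking on $d$ features contains at most $\binom rk$ models that include the returned one with at least the probability that $k$ out of $r$ given features survive. The same models work at all dropout rates, and the bound is attained. The theorem contains the skew Bollobás two families theorem. We also give consequences for sparse Bayesian posteriors and, up to an approximation error, for norm-bounded dense NAMs with smooth losses.

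## 1 Introduction

Explainable artificial intelligence aims to let people inspect the reasons behind a prediction. Neural additive models (NAMs) [1] do this by giving each feature its own network, whose output can be plotted. However, equally accurate NAMs can rely on different features, so a single plot may show only one of many valid explanations.

Kim et al. [2] argued that this inconsistency should be explored, and proposed BayesNAM, which combines Bayesian weights with feature dropout. Their theorem concerns identically distributed Gaussian features. It shows that dropout increases the accuracy gained by using three or more features instead of one, for rates up to $1/2$. It does not say how many explanations dropout brings out, or how this number depends on the data. These questions decide whether the observed inconsistency is informative, and whether it can be summarized by a few models.

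We answer them for explainers that rank models with at most $k$ features and report the best model that survives the mask. The ranking is arbitrary, so there are no assumptions on the data or the networks. There may be $\binom dk$ competing feature sets with any pattern of overlaps. Nevertheless, the worst case is exactly the Gaussian model of [2] with its ties broken. Greedy forward selection attains this worst case on every dataset.

Our contributions are the following.

- We prove that every such ranking has a sublist of at most $\binom rk$ models that misses the reported one with probability at most $\mathbb P[\mathrm{Bin}(r,1-\tau)<k]$, simultaneously for all dropout rates $\tau$ (Theorem 1). The bound is attained for all $k\le r\le d$ and $\tau$.
- We prove that, under any exchangeable masks, $k$-step forward selection is the most inconsistent of these explainers in the sense of majorization (Theorem 2). For fixed $k$ and $\tau\in(0,1)$, the largest expected number of explanations found in $N$ runs is asymptotic to $(\log_{1/\tau}N)^k/k!$.
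- We apply these results to sparse Bayesian posteriors and to norm-bounded dense NAMs with smooth losses.

Our results concern the variation caused by masks. They do not describe the dynamics of gradient training or the additional variation between seeds.

## 2 Related Work

### 2.1 Neural Additive Models and Diverse Explanations

A NAM predicts through $\beta+f_1(x_1)+\dots+f_d(x_d)$, where each mapping function $f_i$ is a neural network. Agarwal et al. [1] introduced the model together with feature dropout, which removes entire mapping functions at random. Kim et al. [2] reinterpreted this regularizer as a tool for exploring explanations.

The collection of nearly optimal models is known as the Rashomon set. Zhong et al. [3] approximated it for sparse additive models. Hsu et al. [4] explored it by dropout and bounded the probability that a perturbed model remains in it. A related practice keeps a separate model for each pattern of missing features [5], which may require very many models.

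These works develop ways of generating alternative models. We determine how many alternatives random feature removal can produce from a sparse ranking, and how many must be stored.

### 2.2 Decision Lists and Representative Families

A ranking of feature sets is a monotone decision list. Lovett, Wu and Zhang [6], resolving a conjecture of Gopalan, Meka and Reingold [7], proved that a width-$k$ decision list is $\varepsilon$-approximated under the uniform distribution by $(2+\frac1k\log\frac1\varepsilon)^{O(k)}$ of its rules. Their theorem allows negated variables and is optimal up to the constant in the exponent. Their lower bounds already use the family of all $k$-subsets of a small set. This is the closest earlier result. For monotone lists, we find the exact optimal number of rules needed to contain the first satisfied rule with a given probability, under every exchangeable distribution.

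A second line of work concerns a bounded number of adversarial deletions. The two families theorem of Bollobás [8], in the skew form of Frankl [9] and Kalai [10], implies that $\binom rk$ sets preserve the best surviving $k$-set after any $r-k$ deletions. The exterior algebra method behind this is due to Lovász [11]. Marx [12] and Fomin et al. [13] turned it into algorithms for *representative families*.

We use their construction without change. Its classical guarantee, however, covers only $r-k$ deletions, whereas dropout deletes about $\tau d$ features. Our contribution is the optimal guarantee for every number of deletions. One step of the proof is related to differentiating an identity with respect to a general hyperplane, a device from the theory of generic initial ideals [14].

## 3 Methodology

Section 3.1 defines the explainers and examines two simple cases. Section 3.2 constructs the short list and states the main theorems. Complete proofs are in the Supplements.

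### 3.1 Measuring Inconsistency under Feature Dropout

Let $[d]=\{1,\dots,d\}$ and $1\le k\le d$. A *mask* is a set $U\subseteq[d]$ of surviving features. A random mask is *exchangeable* if the probability of each set depends only on its size. The main example is *dropout with rate $\tau$*, which removes each feature independently with probability $\tau$. Uniform subsets of a fixed size and dropout with a random rate are also exchangeable.

In the Gaussian model of [2], the equal-weight classifier on the surviving features is the best classifier on those features. The accuracy studied there is therefore an average over masks of the accuracy of the best surviving model. We take the best surviving model as our object of study for general data.

**Definition 1.** A *$k$-sparse ranked explainer* is an ordered list of distinct subsets of $[d]$, each of size at most $k$, that includes the empty set. Each set carries one fitted model. On a mask $U$, the explainer returns the first listed set contained in $U$, denoted by $S(U)$, together with its model.

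For example, one can train a NAM on each small feature set, with a fixed seed, and sort by any score. One can also train a single NAM with feature dropout and sort its sub-networks of at most $k$ mapping functions.

A third example is *$k$-step forward selection*. It repeatedly adds the best surviving feature until it has $k$ features or none remain. Here "best" refers to any strict order that depends on the data and the earlier choices, but not otherwise on the mask. This explainer is ranked, because it returns the lexicographically best surviving sequence of choices.

We measure consistency by the *coverage*
$$\mathcal C_S(m)=\max_{|\mathcal A|\le m}\mathbb P[S(U)\in\mathcal A],$$
the total probability of the $m$ most frequent explanations. Smaller coverage means greater diversity. Two cases illustrate the definition.

- **Case-I. Individually useful features.** Let $y$ be uniform on $\{-1,1\}$. Given $y$, let $x_i\sim\mathcal N(\lambda_i y,\sigma^2)$ be independent, with $\lambda_1>\dots>\lambda_d>0$. This is the Gaussian part of the model in [2] with ties broken. The best accuracy on a set $E$ is $\Phi\big((\sum_{i\in E}\lambda_i^2)^{1/2}/\sigma\big)$. Ranking by accuracy returns the $k$ smallest elements of $U$, or $U$ itself if $|U|<k$. We denote this explainer by $S^\star$.
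- **Case-II. Disjoint useful groups.** Suppose that the ranking begins with $m$ disjoint $k$-sets. Together they cover probability $1-(1-(1-\tau)^k)^m$.

Take $k=2$ and $\tau=1/2$. For large $d$, three explanations cover only $1/2$ in Case-I, whereas they cover $37/64$ in Case-II. Thus coverage depends on the data in general. For greedy selection it does not.

**Lemma 1.** *For every exchangeable mask and every $k$-step forward selection $S$, we have $\mathcal C_S=\mathcal C_{S^\star}$.*

### 3.2 Representative Explanations

Fix $r$ with $k\le r\le d$, and define
$$\varepsilon_r=\mathbb P\big[|U\cap[r]|<k\big]. \tag{1}$$
Under dropout with rate $\tau$, this equals $\mathbb P[\mathrm{Bin}(r,1-\tau)<k]$. In Case-I, the $k$-subsets of $[r]$ cover exactly $1-\varepsilon_r$. We want to match this for an arbitrary ranking. Keeping the highest-ranked models does not work, since they may all share one feature.

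**1) Construction: Generic Exterior Products.** Order all $k$-sets as $E_1,\dots,E_n$ according to the position of $S(E_a)$ in the ranking, breaking ties arbitrarily. Choose $v_1,\dots,v_d\in\mathbb R^r$ with coordinates algebraically independent over $\mathbb Q$. Independent Gaussian vectors have this property almost surely. Put $v_E=\bigwedge_{i\in E}v_i$ and
$$A=\{a: v_{E_a}\notin\operatorname{span}(v_{E_1},\dots,v_{E_{a-1}})\},\qquad \mathcal A=\{S(E_a):a\in A\}. \tag{2}$$
Since $\bigwedge^k\mathbb R^r$ has dimension $\binom rk$, we have $|\mathcal A|\le\binom rk$. The construction scans the whole ranking, but it does not use the distribution of the mask.

**2) Guarantee: Comparing Missed Masks.** The next theorem matches each mask missed by $\mathcal A$ with a distinct mask missed in Case-I.

**Theorem 1. (A Short List Represents Every Ranking)** *Let $S$ be a $k$-sparse ranked explainer, let $k\le r\le d$, and let $\mathcal A$ be given by (2). Put*
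$$\mathcal B=\{U:|U|<k\ \text{ or }\ S(U)\notin\mathcal A\}.$$
*For every $R\subseteq[d]$ of size $r$, there is an injection $\iota:\mathcal B\to\{V\subseteq[d]:|V\cap R|<k\}$ such that*
$$|\iota(U)|=|U|,\qquad \iota(U)\cap R\subseteq U,\qquad U\setminus R\subseteq\iota(U). \tag{3}$$
*Consequently,*
$$\mathbb P[S(U)\notin\mathcal A]\le\mathbb P[U\in\mathcal B]\le\varepsilon_r \tag{4}$$
*for every exchangeable mask, and also for independent dropout with rates $\tau_1\ge\dots\ge\tau_d$.*

*Sketch of proof.* Masks index the basis of the exterior algebra of $\mathbb R^d$. A discarded set satisfies a linear relation with earlier sets, and genericity makes this a polynomial identity in the vectors $v_i$. We substitute commuting nilpotent operators into the identity. This shows that every *multiple* of the discarded monomial is a combination of multiples of earlier monomials, modulo one fixed subspace. That subspace has a basis indexed by the sets $V$ with $|V\cap R|<k$. A triangularity argument and a nonzero term of a determinant then give $\iota$. ∎

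The bound (4) is exact at every $r$, and this allows us to compare entire distributions.

**Theorem 2. (Greedy Selection Is the Most Inconsistent)** *For every exchangeable mask and every $k$-sparse ranked explainer $S$,*
$$\mathcal C_S(m)\ge\mathcal C_{S^\star}(m)\qquad\text{for all }m\ge1. \tag{5}$$
*Hence, for every continuous concave $\varphi:[0,1]\to\mathbb R$ with $\varphi(0)=0$,*
$$\sum_E\varphi\big(\mathbb P[S(U)=E]\big)\le\sum_E\varphi\big(\mathbb P[S^\star(U)=E]\big). \tag{6}$$
*Equality holds in Case-I, and for $k$-step forward selection on every dataset.*

*Sketch of proof.* Set aside the masks of size below $k$. Coverage is concave in $m$, and the coverage of $S^\star$ is linear between consecutive values of $\binom rk$. Theorem 1 compares the two curves at exactly these values. ∎

Theorem 2 qualifies the idea that inconsistency is informative. Under forward selection, the data determine which explanations appear, but have no effect on their sorted frequencies. Best-subset selection is always at least as consistent. Only a *shortfall* from the greedy benchmark can make these frequencies informative about the data.

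## 4 Applications

Throughout this section, $k\le r\le d$ and $\varepsilon_r$ is given by (1).

### 4.1 Counting Reachable Explanations

Let $H$ denote Shannon entropy and $h(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)$.

**Corollary 1.** *Let $S$ be a $k$-sparse ranked explainer under dropout with rate $\tau\in(0,1)$.*

1. *$H(S(U))\le k\,h(\tau)/(1-\tau)$.*
2. *Two independent masks give the same explanation with probability at least $\big(\frac{1-\tau}{1+\tau}\big)^k$.*
3. *The expected number of distinct explanations from $N$ independent masks is at most*
$$D_N=\sum_{j\ge0}\binom{k+j-1}{j}\Big[1-\big(1-(1-\tau)^k\tau^j\big)^N\Big].$$
*For fixed $k$ and $\tau$, $D_N\sim(\log_{1/\tau}N)^k/k!$ as $N\to\infty$.*

*Forward selection attains all three bounds in the limit $d\to\infty$.*

For fixed $k$, dropout at a fixed rate therefore finds only polylogarithmically many explanations, even if all $\binom dk$ feature sets are nearly equally accurate. On the other hand, what it finds has a short summary. Take $k=5$ and $\tau=0.1$, the rate selected for three of the datasets in [2]. Theorem 1 with $r=8$ shows that $56$ models cover more than $99.4\%$ of the mask probability. For $d=30$ there are $142{,}506$ five-feature candidates, and the number $56$ does not grow with $d$.

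### 4.2 Summarizing Bayesian and Dense Models

Let $\pi$ be a distribution on models with at most $k$ features, such as a posterior under a sparse prior. Assume that it gives positive mass to models with no features. Let $\pi_U$ be $\pi$ conditioned on using only features in $U$.

**Corollary 2.** *Let $U$ be exchangeable and, given $U$, let $f\sim\pi_U$. Then $I(U;f)\le H(S^\star(U))$. Moreover, $(U,f)$ can be coupled with an ordered list of at most $\binom rk$ models, independent of $U$, whose first surviving member equals $f$ with probability at least $1-\varepsilon_r$.*

Sparsity can be replaced by a norm bound if approximation is allowed. Let each $f_i$ range over a class $\mathcal G_i\subseteq L^2(x_i)$ that contains zero and is closed under scaling. Networks with a free output layer have the last two properties. Write $\|\cdot\|$ for the $L^2$ norm. For $B>0$, let $\mathcal F(U)$ be the set of NAMs with $f_i=0$ outside $U$ and $\sum_i\|f_i\|\le B$. Consider
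$$J(f)=\mathbb E\,\mathcal L\Big(\beta+\sum_if_i(x_i),y\Big)+\gamma\sum_i\|f_i\|^2,$$
where $\gamma\ge0$ weights the output penalty of [1]. The expectation may be empirical. Assume that $\mathcal L\ge0$, that $\mathbb E\,\mathcal L(0,y)<\infty$, and that $\mathcal L(\cdot,y)$ has an $L$-Lipschitz derivative, with $L>0$.

**Corollary 3.** *Put $\delta=(L+2\gamma)B^2/k$. There is a list of at most $\binom rk$ NAMs, each with at most $k$ features, with the following property. For every exchangeable mask, with probability at least $1-\varepsilon_r$, some listed $g\in\mathcal F(U)$ satisfies*
$$J(g)\le\inf_{f\in\mathcal F(U)}J(f)+\delta.$$
*If in addition $\gamma>0$, the loss is convex in the prediction, and the $\mathcal G_i$ are linear spaces, then $\sum_i\|g_i-f_i^U\|^2\le\delta/\gamma$ for every minimizer $f^U$ of $J$ on $\mathcal F(U)$.*

The first assertion compares the list with every surviving dense NAM within the norm bound, including masked samples from BayesNAM. The second shows that the optimal mapping functions themselves cluster around a number of centers that does not depend on $d$.

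### 4.3 Recovering the Two Families Theorem

Let $(P_a,Q_a)$, $a=1,\dots,m$, be pairs of disjoint subsets of $[d]$ with $|P_a|=k$ and $|Q_a|=j$. Suppose that $P_b\cap Q_a\ne\emptyset$ whenever $b<a$. Apply Theorem 1 to the ranking $P_1,\dots,P_m,\emptyset$ with $r=k+j$.

Every set of size $d-j$ has at least $k$ elements in $R$. Since $\iota$ preserves size, no mask of size $d-j$ lies in $\mathcal B$. The mask $[d]\setminus Q_a$ returns $P_a$, so every $P_a$ belongs to $\mathcal A$. Hence $m\le\binom{k+j}{k}$, which is the theorem of Frankl and Kalai [9], [10]. It corresponds to the mask sizes at which Theorem 1 allows no misses at all.

## 5 Conclusion

We determined the greatest diversity that exchangeable feature dropout can draw from a ranking of sparse models. The Gaussian model behind BayesNAM, with ties broken, is extremal among all data distributions, and forward selection is extremal on every dataset. The proof shows that classical representative families remain optimal far beyond the number of deletions for which they were designed. We leave open whether the same exact bound holds for decision lists with negated variables under the uniform distribution.

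## Supplements: Proofs

### Proof for Lemma 1

Run forward selection by asking, one feature at a time, whether it survives. In each step, query the features not yet queried in the current order of preference, and select the first survivor. This gives the correct choice, because every feature queried earlier is either dropped or already selected. After $k$ selections, query the remaining features in index order.

Let $\psi(U)\subseteq[d]$ be the set of times at which the answer is positive. Each query is determined by the preceding answers, so $\psi$ is a size-preserving bijection on subsets of $[d]$. By exchangeability, $\psi(U)$ has the same distribution as $U$.

The selected sequence determines, and is determined by, the answers up to the $k$-th positive one, or all answers if there are fewer than $k$ positive ones. These answers are encoded by $S^\star(\psi(U))$. The selected set also determines the sequence, since running the procedure on the mask $S(U)$ reproduces it. Thus $S(U)$ is a one-to-one relabeling of $S^\star(\psi(U))$. ∎

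### Preliminary Lemmas for Theorem 1

Recall the ordering $E_1,\dots,E_n$ from Section 3.2. For $|U|\ge k$, let $a(U)$ be the least $a$ with $E_a\subseteq U$.

**Lemma 2.** *If $|U|\ge k$, then $S(U)=S(E_{a(U)})$.*

*Proof.* For $E\subseteq U$, the set $S(E)$ cannot precede $S(U)$. If $S(U)\subseteq E\subseteq U$, then $S(E)=S(U)$, and some $k$-set $E$ satisfies these inclusions. The $k$-sets are sorted by the position of $S(E)$, so the claim follows. ∎

We next set up the algebra. Every minor formed from the $v_i$ or the $v_{E_a}$ is an integer polynomial in the coordinates of $v_1,\dots,v_d$. By algebraic independence, it vanishes only if it is the zero polynomial. This has two consequences.

- **(G1)** Any $r$ of the $v_i$ are linearly independent.
- **(G2)** For each $a$, the rank of $v_{E_1},\dots,v_{E_a}$ is the largest possible over all choices of $d$ vectors in $\mathbb R^r$.

These properties and the set $A$ are unchanged when a linear isomorphism is applied to all the $v_i$.

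Let $\Lambda$ be the exterior algebra of $\mathbb R^d$, with products written by juxtaposition. Its standard basis consists of the products $e_U=\prod_{i\in U}e_i$, taken in increasing order. Fix $R$ with $|R|=r$. By (G1), we may identify $\mathbb R^r$ with $\operatorname{span}(e_s:s\in R)$ so that $v_s=e_s$ for $s\in R$. Define
$$t_i=e_i-v_i\qquad(i\notin R).$$
The vectors $e_s$ for $s\in R$ and $t_i$ for $i\notin R$ form a basis of $\mathbb R^d$. Hence the products $e_Kt_I$, with $K\subseteq R$ and $I\subseteq[d]\setminus R$, form a basis of $\Lambda$. Let $\Lambda_q$ be the span of those with $|K|=q$. Let $\Pi$ be the projection onto $\bigoplus_{q\ge k}\Lambda_q$ with kernel
$$M=\bigoplus_{q<k}\Lambda_q.$$

Introduce commuting variables $X=(X_{is})_{i\notin R,\,s\in R}$. For $\omega\in\Lambda$ homogeneous of total degree $k$, substitute $t_i\mapsto\sum_{s\in R}X_{is}e_s$ and leave each $e_s$, $s\in R$, fixed. Write the result as
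$$\omega(X)=\sum_{K\subseteq R,\ |K|=k}\omega_K(X)\,e_K,$$
where the $\omega_K$ are polynomials. Put $F_a(X)=e_{E_a}(X)$. This is the exterior product $v_{E_a}$ after each $v_i$, $i\notin R$, is replaced by $v_i+\sum_sX_{is}e_s$. In particular, $F_a(0)=v_{E_a}$.

**Lemma 3.** *For each $a\notin A$, there are polynomials $\Delta$ and $C_b$, with $\Delta(0)\neq0$, such that*
$$\Delta(X)F_a(X)=\sum_{b<a}C_b(X)F_b(X). \tag{7}$$

*Proof.* Let $A'=\{b\in A:b<a\}$ and $\rho=|A'|$. By (G1), $1\in A$, so $\rho\ge1$. The matrix with columns $F_b(X)$, $b\in A'$, has a $\rho\times\rho$ minor $\Delta(X)$ with $\Delta(0)\ne0$.

Since $a\notin A$, the vectors $F_1(0),\dots,F_a(0)$ have rank $\rho$. By (G2), the vectors $F_1(X),\dots,F_a(X)$ have rank at most $\rho$ for every real $X$. Thus, whenever $\Delta(X)\ne0$, the vector $F_a(X)$ lies in the span of the $F_b(X)$ with $b\in A'$. Cramer's rule gives (7) on this nonempty open set, with polynomial $C_b$ and with $C_b=0$ for $b\notin A'$. Hence (7) is a polynomial identity. ∎

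The next lemma transfers identities between forms of degree $k$ to all their multiples.

**Lemma 4.** *There are commuting linear operators $T=(T_{is})$ on $\Lambda$, each mapping $\Lambda_q$ into $\Lambda_{q-1}$ and vanishing on $\Lambda_0$, such that*
$$\Pi(\omega\phi)=\sum_{K\subseteq R,\ |K|=k}e_K\,\big(\omega_K(T)\phi\big) \tag{8}$$
*for every $\omega$ homogeneous of total degree $k$ and every $\phi\in\Lambda$.*

*Proof.* For $s\in R$, let $\partial_s$ be the interior product with the linear functional that equals $1$ on $e_s$ and vanishes on the other $e_{s'}$, $s'\in R$, and on all $t_i$. The operator $\sum_{s\in R}e_s\partial_s$ acts on $\Lambda_q$ as multiplication by $q$. For $\phi\in\Lambda_q$, define
$$T_{is}\phi=\frac1q\,\partial_s(t_i\phi)\quad(q\ge1),\qquad T_{is}\phi=0\quad(q=0).$$

The operators $\partial_s$ and the left multiplications by the $t_i$ all anticommute with one another. Therefore the products $\partial_st_i$ commute. On $\Lambda_q$, the operator $T_{is}T_{i's'}$ equals $\frac1{q(q-1)}(\partial_st_i)(\partial_{s'}t_{i'})$ if $q\ge2$, and is zero otherwise. So the $T_{is}$ commute.

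Since multiplication by $t_i$ preserves $\Lambda_q$, we have
$$t_i\phi=\sum_{s\in R}e_sT_{is}\phi\qquad(\phi\in\Lambda_q,\ q\ge1). \tag{9}$$
We claim that, for $\phi\in\Lambda_q$ and $m\le q$,
$$t_{i_1}\cdots t_{i_m}\phi=\sum_{s_1,\dots,s_m\in R}e_{s_1}\cdots e_{s_m}\,T_{i_1s_1}\cdots T_{i_ms_m}\phi. \tag{10}$$
The case $m=0$ is trivial. For $m\ge1$, expand $t_{i_2}\cdots t_{i_m}\phi$ by induction. Move $t_{i_1}$ past $e_{s_2}\cdots e_{s_m}$, which gives a factor $(-1)^{m-1}$. Apply (9) to $T_{i_2s_2}\cdots T_{i_ms_m}\phi\in\Lambda_{q-m+1}$. Finally, move $e_{s_1}$ to the front, which gives the same factor again. This proves (10).

By linearity, it suffices to prove (8) for $\phi\in\Lambda_q$ and $\omega=e_{K'}t_{i_1}\cdots t_{i_m}$, where $K'\subseteq R$ and $|K'|=k-m$. The right side of (8) is then $e_{K'}$ times the right side of (10), and $\omega\phi\in\Lambda_{k-m+q}$.

- If $q\ge m$, then $\Pi(\omega\phi)=\omega\phi$, and (8) follows from (10).
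- If $q<m$, then $\Pi(\omega\phi)=0$. The right side also vanishes, because any product of $m$ of the operators $T_{is}$ annihilates $\Lambda_q$. ∎

### Proof for Theorem 1

*Step 1: Multiples of discarded sets.* Fix $a\notin A$. Take the coefficient of $e_K$ in (7) and substitute the commuting operators $T$ for $X$. Apply the result to $\phi$, multiply on the left by $e_K$, and sum over $K$. By (8), we obtain
$$\Pi\big(e_{E_a}\,\Delta(T)\phi\big)=\sum_{b<a}\Pi\big(e_{E_b}\,C_b(T)\phi\big)\qquad\text{for all }\phi\in\Lambda.$$
The operator $\Delta(T)-\Delta(0)\,\mathrm{Id}$ strictly lowers the grading, so it is nilpotent. Since $\Delta(0)\ne0$, the operator $\Delta(T)$ is invertible. It follows that
$$e_{E_a}\Lambda\subseteq M+\sum_{b<a}e_{E_b}\Lambda. \tag{11}$$

*Step 2: Triangularity.* Let
$$\mathcal B'=\{U:|U|\ge k,\ a(U)\notin A\}.$$
For $U\in\mathcal B'$, we have $e_U\in e_{E_{a(U)}}\Lambda$. The space $\sum_{b<a(U)}e_{E_b}\Lambda$ is spanned by the $e_W$ with $|W|\ge k$ and $a(W)<a(U)$. By (11), $M$ therefore contains a vector of the form
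$$m_U=e_U+\sum_{W:\ |W|\ge k,\ a(W)<a(U)}c_{U,W}\,e_W.$$
Let $\Theta:M\to\mathbb R^{\mathcal B'}$ record the coefficients of the standard basis vectors $e_U$, $U\in\mathcal B'$. When $\mathcal B'$ is ordered by $a(U)$, the vectors $\Theta(m_U)$ form a triangular matrix with ones on the diagonal. Hence $\Theta$ is onto.

*Step 3: The injection.* The space $M$ has the basis $e_{V\cap R}\,t_{V\setminus R}$, indexed by the sets $V$ with $|V\cap R|<k$. In this basis, the matrix of $\Theta$ has full row rank, so it has a nonsingular square submatrix using all rows. A nonzero term of its determinant gives an injection $\iota$ on $\mathcal B'$ such that, for $V=\iota(U)$, the vector $e_U$ has a nonzero coefficient in
$$e_{V\cap R}\prod_{i\in V\setminus R}(e_i-v_i).$$
Each $v_i$ lies in the span of the $e_s$ with $s\in R$. Therefore $U$ arises from $V$ by replacing some elements outside $R$ with equally many elements of $R$. This is (3).

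For $|U|<k$, set $\iota(U)=U$. The extended map satisfies (3), and it remains injective because it preserves size. By Lemma 2, its domain
$$\mathcal B''=\mathcal B'\cup\{U:|U|<k\}$$
contains $\mathcal B$.

*Step 4: Probabilities.* Take $R=[r]$. For an exchangeable mask, $U$ and $\iota(U)$ have equal probability. For independent dropout with decreasing rates, replacing a surviving $s\le r$ by a dropped $i>r$ changes a factor $(1-\tau_s)\tau_i$ into $\tau_s(1-\tau_i)$, which is no smaller. In both cases, summing over the injection gives
$$\mathbb P[U\in\mathcal B'']\le\varepsilon_r, \tag{12}$$
and (4) follows. ∎

### Proof for Theorem 2

Put $p_a=\mathbb P[|U|\ge k,\ a(U)=a]$ for $a=1,\dots,n$. Let $c(m)$ be the sum of the $m$ largest $p_a$. This is a nondecreasing concave function of $m\in\{0,\dots,n\}$. By (12) and $|A|\le\binom rk$,
$$c\Big(\binom rk\Big)\ge1-\varepsilon_r\qquad(k\le r\le d).$$

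Define $c^\star(m)$ in the same way from the probabilities $\mathbb P[S^\star(U)=E]$ with $|E|=k$. Let $w_j$ be the probability that $k$ specified features survive and $j$ other specified features are dropped. By exchangeability, $w_j$ is well defined, and it is nonincreasing in $j$. A $k$-set with largest element $r$ is returned by $S^\star$ with probability $w_{r-k}$.

Thus the $k$-subsets of $[r]$ carry the $\binom rk$ largest of these probabilities, and $c^\star(\binom rk)=1-\varepsilon_r$. Moreover, $c^\star$ is linear between consecutive points of the sequence $0,\binom kk,\binom{k+1}k,\dots,\binom dk$. The concave function $c$ is at least $c^\star$ at all these points. Hence $c\ge c^\star$ everywhere.

Now append to both vectors the probabilities of the individual masks of size below $k$. The sum of the $m$ largest entries of a concatenation is the maximum, over $m_1+m_2\le m$, of the sum of the $m_1$ and $m_2$ largest entries of its two parts. So the inequality persists.

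The second extended vector is the distribution of $S^\star(U)$. By Lemma 2, the distribution of $S(U)$ arises from the first by merging entries, which cannot decrease coverage. This proves (5).

Inequality (5) says that the distribution of $S(U)$ majorizes that of $S^\star(U)$. The Hardy–Littlewood–Pólya inequality [15] states that $\sum_i\varphi(p_i)\le\sum_i\varphi(p_i')$ whenever $p$ majorizes $p'$ and $\varphi$ is continuous and concave. This gives (6). The equality statement follows from Lemma 1. ∎

**Attainment of (4).** Consider the explainer that agrees with $S^\star$ on masks of size at least $k$. The calculation of $c^\star$ shows that no family of $\binom rk$ explanations covers more than $1-\varepsilon_r$ of the probability on those masks. Hence $\mathbb P[U\in\mathcal B]\le\varepsilon_r$ is optimal for all $k\le r\le d$ and every exchangeable mask.

The bound on $\mathbb P[S(U)\notin\mathcal A]$ is also attained under dropout. Under $S^\star$, the $k$-subsets of $[r]$ miss with probability exactly $\varepsilon_r$. For $\tau\in(0,1)$, each set of size below $k$ has probability at most $\tau^{d-k+1}$. Once $d$ is large enough that $\tau^{d-k+1}\le(1-\tau)^k\tau^{r-k}$, no other family of $\binom rk$ sets does better.

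### Proof for Corollary 1

Apply dropout to all positive integers, and let $G$ be the set of the first $k$ survivors. Its gaps are $k$ independent geometric variables with probabilities $(1-\tau)\tau^j$, $j\ge0$. Thus $G$ has $\binom{k+j-1}{j}$ atoms of probability $(1-\tau)^k\tau^j$ for each $j$.

On $[d]$, we have $S^\star(U)=G\cap[d]$. A concave $\varphi$ with $\varphi(0)=0$ is subadditive, so merging atoms cannot increase the sum in (6). That sum is therefore at most $\sum_E\varphi(\mathbb P[G=E])$. We apply this to
$$\varphi(x)=-x\log x,\qquad \varphi(x)=-x^2,\qquad \varphi(x)=1-(1-x)^N.$$
One geometric variable has entropy $h(\tau)/(1-\tau)$ and collision probability $(1-\tau)/(1+\tau)$. This gives the three bounds.

Each $k$-subset of $[d]$ has the same probability under $S^\star$ and $G$, and the remaining mass tends to zero as $d\to\infty$. For the first and third choices of $\varphi$, nonnegativity and monotone convergence give the limit. For the second, the remaining atoms contribute at most the square of their total mass. By Lemma 1, the same limits hold for every forward selection.

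Finally, put $j_0=\log_{1/\tau}N$. There are $(1+o(1))j_0^k/k!$ atoms with $j\le j_0$, and the same estimate holds for $j\le j_0-\sqrt{j_0}$. On the latter range, the bracket in $D_N$ tends uniformly to one. The terms with $j>j_0$ contribute at most
$$\sum_{j>j_0}\binom{k+j-1}{j}\tau^{j-j_0}=O(j_0^{k-1}).$$
Hence $D_N\sim j_0^k/k!$. ∎

### Proof for Corollary 2

Draw independent models from $\pi$, independently of $U$, until a model with no features appears. Call this almost surely finite sequence $\xi$. Keeping the first occurrence of each feature set gives a $k$-sparse ranked explainer $S_\xi$. By rejection sampling, the model $f$ that it returns has conditional distribution $\pi_U$ given $U$.

Given $\xi$, the model $f$ is a function of $U$ and is in one-to-one correspondence with $S_\xi(U)$. By independence and Theorem 2,
$$I(U;f)\le I(U;f,\xi)=I(U;f\mid\xi)=H(S_\xi(U)\mid\xi)\le H(S^\star(U)).$$

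For the second assertion, apply Theorem 1 to $S_\xi$ and keep the selected models in their original order. Whenever $S_\xi(U)$ is kept, $f$ is the first surviving member of this list. ∎

### Proof for Corollary 3

We use Maurey's sampling argument [16]. Let $f\in\mathcal F(U)$ and $b=\sum_i\|f_i\|$. If $b=0$, put $\tilde f=f$. Otherwise, draw $k$ independent indices with probabilities $\alpha_i=\|f_i\|/b$, and let $N_i$ count the occurrences of $i$. Keep the bias, and put $\tilde f_i=N_if_i/(k\alpha_i)$, with $\tilde f_i=0$ when $\alpha_i=0$.

Then $\tilde f$ uses at most $k$ features, $\sum_i\|\tilde f_i\|=b$, and $\mathbb E\tilde f_i=f_i$. Each draw contributes a function of norm $b/k$, so
$$\mathbb E\Big\|\sum_i(\tilde f_i-f_i)\Big\|^2\le\frac{b^2}{k},\qquad \mathbb E\sum_i\|\tilde f_i-f_i\|^2\le\frac{b^2}{k}.$$
Smoothness and unbiasedness give $\mathbb EJ(\tilde f)\le J(f)+\delta/2$. Therefore, for $|U|\ge k$,
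$$\min_{E\subseteq U,\ |E|=k}\ \inf_{\mathcal F(E)}J\le\inf_{\mathcal F(U)}J+\delta/2.$$

For each $k$-set $E$, choose $g^E\in\mathcal F(E)$ with $J(g^E)\le\inf_{\mathcal F(E)}J+\delta/2$. Rank the $k$-sets by $J(g^E)$ and append the empty set. Apply Theorem 1 to this ranking. For every $U\notin\mathcal B$, the model $g=g^{S(U)}$ is listed and satisfies the first assertion.

Under the additional assumptions, $\mathcal F(U)$ is convex. For $0<t<1$,
$$J(f^U)\le J\big((1-t)f^U+tg\big)\le(1-t)J(f^U)+tJ(g)-\gamma t(1-t)\sum_i\|g_i-f^U_i\|^2.$$
Subtract $J(f^U)$, divide by $t$, and let $t\to0$. This gives $\gamma\sum_i\|g_i-f_i^U\|^2\le J(g)-J(f^U)\le\delta$. ∎
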